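\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\OI}{\mathrm{OI}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\SCd}{\mathrm{SC}^{\mathrm{det}}}
\newcommand{\SCr}{\mathrm{SC}^{\mathrm{rand}}}
\newcommand{\Cat}{\mathsf{Cat}}
\newcommand{\Hier}{\mathsf{Hier}}
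\newcommand{\Thr}{\mathsf{Thr}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cut}{cut}

\title{Littlestone Dimension and the Sample Complexity of\\ Deterministic Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the worst case over group families, learning a predictor with multicalibration error $\eps$ takes $\widetilde\Theta(\eps^{-3})$ samples, whether or not the predictor may randomize. We determine which families are this hard for deterministic predictors. A family of binary groups with finite VC dimension requires $\widetilde\Theta(\eps^{-3})$ samples if its Littlestone dimension is infinite, and only $O(\eps^{-3+c})$ samples, for some $c>0$, if it is finite. We also find every exponent that a fixed family can have: the possibilities are $2$, $5/2$, and the numbers in $[8/3,3]$.

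For a fixed family, randomization can save a polynomial factor. Thresholds on the line require $\widetilde\Theta(\eps^{-3})$ samples for a deterministic predictor and $\Theta(\eps^{-5/2})$ for a randomized one. Up to logarithmic factors, no fixed family has a larger gap. Finally, with $M\le\mathrm{poly}(1/\eps)$ binary groups, the deterministic minimax rate is $\widetilde\Theta(\eps^{-2}\min\{2^M,1/\eps\})$.
\end{abstract}

\section{Introduction}

\paragraph{Batch multicalibration.}
A predictor $f$ is \emph{multicalibrated} for a family $G$ of groups if its predictions are conditionally unbiased on each group \cite{HKRR18}. In the Expected Calibration Error metric, the requirement is
\[
\sup_{g\in G}\ \sum_v\bigl|\E[g(X)\ind{f(X)=v}(v-Y)]\bigr|\le\eps .
\]
A batch learner must meet this requirement for an unknown distribution from which it sees i.i.d.\ samples.

\paragraph{Prior work on sample complexity.}
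Collina, Lu, Noarov and Roth \cite{CLNR26} proved that $\widetilde\Theta(\eps^{-3})$ samples are necessary and sufficient in the worst case over families of polynomial size. Their hard family is built from codes, and is rebuilt for each $\eps$. They observed that every fixed finite family needs only $O(\eps^{-2})$ samples. They asked how the rate moves between these two extremes as the size or structure of the family varies, and whether deterministic predictors need more data than randomized ones.

Noarov and Roth \cite{NR26} answered the second question in the worst case: deterministic predictors also attain $\widetilde O(\eps^{-3})$. Okoroafor \cite{Oko26} obtained $\widetilde O(d\eps^{-3})$ for VC dimension $d$ with an ERM oracle. An application, however, comes with a particular family, such as ranges of a numerical feature, values of a few categorical features, or nested regions. Worst-case bounds do not say which of these families require the cubic rate, or whether randomization helps for them.

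\paragraph{Our contributions.}
We study the following question.
\begin{center}
\emph{Which group families make deterministic multicalibration hard?}
\end{center}
The answer is given by the Littlestone dimension \cite{Lit88}, the parameter that characterizes online learnability, even though the data here are i.i.d. A VC family admits a polynomial improvement on $\eps^{-3}$ if and only if its Littlestone dimension is finite. A finer parameter, the \emph{rank} of the family, controls the size of the improvement. Table~\ref{tab:rates} lists examples.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Group family & Rank & Exponent $\rho$\\
\hline
Any finite family \cite{CLNR26} & $0$ & $2$\\
One categorical attribute & $1$ & $5/2$\\
Hierarchy with two levels & $2$ & $8/3$\\
Two categorical attributes & $2$ & $11/4$\\
Hierarchy with $r$ levels & $r$ & $3-1/(r+1)$\\
$r$ categorical attributes & $r$ & $3-2^{-\Theta(r)}$\\
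Thresholds, boxes or halfspaces in a fixed dimension & $\infty$ & $3$\\
\hline
\end{tabular}
\caption{Deterministic multicalibration takes $\eps^{-\rho+o(1)}$ samples. Every family includes the whole population as a group. The number of categories, and the number of children of a node in a hierarchy, are unbounded. The row for $r$ attributes records upper and lower bounds of the same form.}
\label{tab:rates}
\end{table}

\subsection{Our Results}

Let $G$ be a family of binary groups that has finite VC dimension and contains the whole population.
\begin{enumerate}
\item \textbf{A dichotomy (Corollary~\ref{cor:main}).} If $G$ has infinite Littlestone dimension, its deterministic sample complexity is $\widetilde\Theta(\eps^{-3})$. Otherwise $G$ has a finite rank $r$, and its deterministic sample complexity lies between
\[
\Omega\bigl(\eps^{-3+1/(r+1)}\bigr)\qquad\text{and}\qquad\widetilde O\bigl(\eps^{-3+2^{-r}}\bigr).
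\]
Hierarchies attain the first exponent for every $r$. Categorical attributes attain the second for $r\le2$, and show that its exponential dependence on $r$ is necessary.

\item \textbf{All possible exponents (Theorem~\ref{thm:spectrum}).} A number is the exponent of some family if and only if it belongs to $\{2,5/2\}\cup[8/3,3]$.

\item \textbf{The price of determinism (Corollary~\ref{cor:price}).} For thresholds, deterministic predictors need a factor $\widetilde\Theta(\eps^{-1/2})$ more samples than randomized predictors. This is the largest possible factor for a fixed family. Thus the worst-case equivalence in \cite{NR26} does not hold family by family.

\item \textbf{Small families (Corollary~\ref{cor:small}).} With $M\le\mathrm{poly}(1/\eps)$ groups, the deterministic minimax rate is $\widetilde\Theta(\eps^{-2}\min\{2^M,1/\eps\})$. This is the interpolation requested in \cite{CLNR26}, for deterministic predictors and up to logarithmic factors.
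\end{enumerate}

\subsection{Lower Bound Proof Overview}

\paragraph{The hard instance.} As in \cite{CLNR26}, we use $m$ equally likely contexts whose means form a staircase, and hide bits in small perturbations of the means. The argument in \cite{CLNR26} approximates the sign of each prediction error by a combination of groups. It applies to randomized predictors, so by our third result it cannot give a cubic bound for thresholds. We use the fact that a deterministic predictor places each context wholly in one level set.

\paragraph{Step 1: Multicalibration forces singleton level sets.} Arrange the contexts as the leaves of a tree, in digit-reversed order of their means. Leaves that are close in the tree then have very different means. Consider a lowest node containing two points of the same level set. Each point is alone in its child subtree, so its bias there cannot be cancelled. Deep subtrees are numerous and each gets little weight in an average over groups, but the biases they expose are proportionally large. Hence every context that shares its prediction incurs a cost.

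\paragraph{Step 2: Singleton level sets require many samples.} On a singleton level set, marginal calibration forces the prediction to be accurate. The predictor therefore reveals most of the hidden bits, which takes $\Omega(m/\eps^2)$ samples.

\paragraph{Step 3: Every family of large rank contains the instance.} Ramsey's theorem yields a tree of contexts in which the indicator of each subtree is a difference of two groups or complements of groups.

\subsection{Upper Bound Proof Overview}

A predictor with $K$ values can be calibrated from $O(K/\eps^2)$ samples, so we aim to use few values. Suppose we merge a range of predictions inside a region $C$ and recalibrate. A group that contains $C$ or misses $C$ is unharmed. Any other group loses at most the width of the range times the mass of the smaller side into which it cuts $C$.

When the rank is finite, all but a bounded number of the pieces in any subdivision of a region have lower rank than the region itself. We use this to build a decision tree whose leaves are cut very little, and give each leaf its own resolution. A randomized predictor has a further option. It can move small fractions of contexts between level sets, which lets many regions share one grid while each remains calibrated. This gives the faster rate for thresholds.

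\subsection{Additional Related Work}

\paragraph{Other multicalibration bounds.} Okoroafor \cite{Oko26} proves a cubic lower bound for thresholds under the stronger \emph{swap} notion. On those instances ordinary multicalibration needs no samples. For the weaker notion of calibrated multiaccuracy, Lu, Noarov and Roth \cite{LNR26} establish the rate $\widetilde\Theta(\eps^{-5/2})$ for families of polynomial size, and separate deterministic from randomized predictors through the dependence on the size of the family. Huang, Morgenstern, Roth and Zhang \cite{HMRZ26} give online rates that adapt to a threshold complexity of the instance.

\paragraph{Littlestone dimension and model theory.} Finite Littlestone dimension also characterizes private learnability \cite{ALMM19,BLM20}. Our rank is a finitary variant of Shelah's local ranks, and Step~3 adapts the usual extraction of indiscernible trees \cite{She78}. Splitting along a rank to find sets that are barely cut is the idea behind the stable regularity lemma of Malliaris and Shelah \cite{MS14}. Digit reversal is van der Corput's construction from discrepancy theory \cite{Mat99}. Our upper bound uses the derandomization of \cite{NR26}, which we reprove as Lemma~\ref{lem:detoi}.

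\section{Preliminaries}

\subsection{The sample complexity of a group family}

A group is a function $g:\X\to\{0,1\}$, identified with its support. \emph{Every family $G$ in this paper contains the constant group $\one$.} Write $G^\pm=G\cup\{\one-g:g\in G\}$. The \emph{atoms} of a family are the classes of contexts with identical memberships. We make the usual measurability assumptions under which the VC inequality holds.

Let $P$ be a distribution on $\X\times[0,1]$ and $\mu(x)=\E[Y\mid X=x]$. A randomized predictor $Q$ draws a value $V\sim Q_X$ from a fixed finite subset of $[0,1]$, independently of $Y$ given $X$. It is \emph{deterministic} if $V=f(X)$ for a function $f$. Define
\[
\Err_P(Q;w)=\sum_v\bigl|\E[w(X)\ind{V=v}(v-Y)]\bigr|,\qquad
\MC_P(Q;G)=\sup_{g\in G}\Err_P(Q;g).
\]
The map $w\mapsto\Err_P(Q;w)$ is a seminorm bounded by $\E|w(X)|$. In particular,
\begin{equation}\label{eq:diff}
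\Err_P(Q;g-g')\le4\,\MC_P(Q;G)\qquad(g,g'\in G^\pm).
\end{equation}
Replacing $Y$ by a Bernoulli draw with mean $Y$ changes none of these quantities, so upper bounds may assume $Y\in\{0,1\}$.

\begin{definition}[Sample complexity]
$\SCd_G(\eps)$ is the least $n$ for which some learner, given $n$ samples from any $P$, outputs a deterministic predictor $f$ with $\MC_P(f;G)\le\eps$ with probability at least $2/3$. The learner knows $G$ and $\eps$ and may toss coins during training. $\SCr_G(\eps)$ is defined in the same way with randomized predictors. We say $G$ has \emph{exponent} $\rho$ if $\SCd_G(\eps)=\eps^{-\rho+o(1)}$.
\end{definition}

Asymptotic statements concern $\eps\to0$. For a fixed family, their constants may depend on the family, and tildes hide powers of $\log(1/\eps)$. Mean estimation gives $\SCd_G\ge\SCr_G=\Omega(\eps^{-2})$ for every $G$.

We will use one elementary estimate several times. If $n_B$ is binomial with parameters $n$ and $p>0$, then $\E[1/(n_B+1)]\le1/(np)$. Given a fixed partition of $\X$ into $K$ sets $B$, let $\bar y_B=\E[Y\mid X\in B]$, and let $\widehat y_B$ be the corresponding mean in a sample of size $n$ (zero if no sample lands in $B$). Given the count $n_B$, the expected error is at most $(n_B+1)^{-1/2}$. Therefore
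\begin{equation}\label{eq:means}
\E\sum_BP(B)\,|\widehat y_B-\bar y_B|\le\sum_B\sqrt{P(B)/n}\le\sqrt{K/n}.
\end{equation}

\subsection{Littlestone dimension and rank}

The \emph{Littlestone dimension} of $G$ is the largest depth of a complete binary tree, with internal nodes labeled by contexts, in which every root-to-leaf path is followed by some group. A \emph{decision tree over $G$} is a finite binary tree with internal nodes labeled by groups. We identify its leaves with the sets of contexts that reach them. The \emph{dual Littlestone dimension} is the largest depth of a complete decision tree over $G$ with no empty leaf.

By a theorem of Shelah \cite{She78} (see also \cite{ALMM19}), the Littlestone dimension is infinite if and only if, for every $k$, there are contexts $x_1,\dots,x_k$ and groups $g_1,\dots,g_k$ with $g_j(x_i)=\ind{i\le j}$. This condition is symmetric in contexts and groups. Hence the Littlestone dimension is finite if and only if its dual is finite.

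\begin{definition}[Rank]
Fix $b\ge2$. Every nonempty $U\subseteq\X$ has $\rank_b(U)\ge0$. We have $\rank_b(U)\ge j+1$ if there are $U_1,\dots,U_b\subseteq U$ and $g_1,\dots,g_b\in G^\pm$ such that, for every $i$,
\[
\rank_b(U_i)\ge j,\qquad g_i=1\text{ on }U_i,\qquad g_i=0\text{ on }U_{i+1},\dots,U_b .
\]
The \emph{rank} of $G$ is $\rank(G)=\min_{b\ge2}\rank_b(\X)\in\{0,1,\dots,\infty\}$.
\end{definition}

Thus the rank counts how deeply arbitrarily long decision lists can be nested. By induction, $\rank_b(U)$ is nondecreasing in $U$ and nonincreasing in $b$.

Our running examples are as follows, each with $\one$ included. The family $\Thr$ consists of the sets $(-\infty,t]\subseteq\mathbb R$. On $\N^r$, the family $\Cat_r$ consists of the sets $\{x:x_i=a\}$, and $\Hier_r$ consists of the sets of points with a prescribed prefix.

\begin{lemma}[Basic properties of rank]\label{lem:rank}
\leavevmode
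\begin{enumerate}
\item If $\rank_b(U)=j<\infty$, then among the parts into which a decision tree over $G$ divides $U$, at most $2^b$ have $\rank_b$ equal to $j$.
\item $\rank(G)=0$ if and only if $G$ is finite.
\item $\rank(G)<\infty$ if and only if $G$ has finite Littlestone dimension.
\item $\rank(\Cat_r)=\rank(\Hier_r)=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Mark the parts of rank $j$. Call a node a fork if both of its subtrees contain a marked part. If more than $2^b$ parts are marked, some marked part $U_b$ lies below at least $b-1$ forks. For $i<b$, let $U_i$ be a marked part on the other side of the $i$th fork from the root, and let $g_i$ be the group at that fork, complemented if necessary. With $g_b=\one$, these witness $\rank_b(U)\ge j+1$, a contradiction.

(2) If $\rank_b(\X)=0$, then by (1) every finite subfamily has at most $2^b$ atoms, so $|G|\le2^{2^b}$. Conversely, $\rank_b(\X)\ge1$ requires at least $b$ atoms.

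(3) The dual Littlestone dimension equals $\rank_2(\X)$. Performing $b-1$ binary splits in succession produces a decision list with $b$ parts. Hence $\lfloor\rank_2(\X)/(b-1)\rfloor\le\rank_b(\X)\le\rank_2(\X)$.

(4) Splitting on the coordinates in order shows that both ranks are at least $r$. For $\Cat_r$, a set on which $j$ coordinates are constant has $\rank_2$ at most $r-j$. This follows by downward induction on $j$, because one side of any nontrivial split has a further constant coordinate. For $\Hier_r$, argue in the same way with the first $j$ coordinates.
\end{proof}

\section{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rank(G)\ge r$, with $r$ finite, then $\SCd_G(\eps)=\Omega(\eps^{-3+1/(r+1)})$.
\item[(b)] If $G$ has infinite Littlestone dimension, then $\SCd_G(\eps)=\Omega(\eps^{-3}/\log^2(1/\eps))$.
\item[(c)] $\SCd_{\Cat_2}(\eps)=\Omega(\eps^{-11/4})$, and $\SCd_{\Cat_r}(\eps)=\Omega(\eps^{-3+(3/4)^{\lfloor r/2\rfloor}})$ for $r\ge2$.
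\item[(d)] For every $M\ge2$ and small $\eps$, some family with $|G|\le M$ has
\[
\SCd_G(\eps)=\Omega\Bigl(\eps^{-2}\min\Bigl\{2^M,\frac1{\eps\log(1/\eps)}\Bigr\}\Bigr),
\]
with a universal constant.
\item[(e)] If $G$ is infinite, then $\SCr_G(\eps)=\Omega(\eps^{-5/2})$.
\end{enumerate}
\end{theorem}

\subsection{The hard instance: a staircase and a system of colorings}

Let $I_m=\{0,\dots,m-1\}$, fix distinct contexts $(x_i)_{i\in I_m}$, and let $\gamma=16\eps\le1/12$. For $s\in\{\pm1\}^m$, or for $s=0$, let $P_s$ have a uniform context among the $x_i$ and a Bernoulli outcome with mean
\[
\mu_s(x_i)=\frac13+\frac{i}{3m}+\gamma s_i\in\Bigl[\frac14,\frac34\Bigr].
\]

A \emph{coloring} is a map $\chi$ from $I_m$ to a palette of $t$ colors. For $S\subseteq I_m$ and $\nu\in\mathbb R$, set
\[
\cost_\chi(S,\nu)=\frac1t\sum_{a}\Bigl|\sum_{i\in S:\ \chi(i)=a}(i-\nu)\Bigr|.
\]
Up to scaling, this is the bias of a level set $S$ with prediction $\nu$, averaged over the color classes.

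\begin{definition}[Rigid system]
Colorings $\chi_1,\dots,\chi_J$ of $I_m$ are \emph{$\theta$-rigid} if
\[
\sum_{j=1}^J\cost_{\chi_j}(S,\nu)\ge\theta|S|\qquad\text{whenever }|S|\ge2\text{ and }\nu\in\mathbb R.
\]
The family $G$ \emph{realizes} them if there are distinct contexts $(x_i)_{i\in I_m}$ on which the indicator of every color class is a difference of two members of $G^\pm$.
\end{definition}

Since $0\in G^\pm$, a single member of $G^\pm$ counts as such a difference.

\subsection{Rigidity implies high sample complexity}

\begin{lemma}[Decoding most bits]\label{lem:assouad}
Suppose that for every $s\in\{\pm1\}^m$, an estimator given $n$ samples from $P_s$ gets at most $m/8$ bits of $s$ wrong with probability at least $2/3$. Then $n\ge10^{-5}m/\eps^2$.
\end{lemma}

\begin{proof}
This is Assouad's argument. For uniform $s$, the expected fraction of wrong bits is at most $\frac23\cdot\frac18+\frac13=\frac5{12}$. Each bit is wrong with probability at least $(1-\Delta)/2$, where $\Delta$ is the largest total variation distance between $P_s^n$ and $P_{s'}^n$ for $s,s'$ differing in one bit. So $\Delta\ge1/6$. Bernoulli laws with means $p,q\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(p-q)^2$. Pinsker's inequality gives $\frac1{18}\le\frac nm\cdot\frac{16}3(2\gamma)^2$, that is, $n\ge m/(384\gamma^2)$.
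\end{proof}

\begin{proposition}\label{prop:rigid}
If $G$ realizes a $\theta$-rigid system of $J$ colorings of $I_m$, with $\theta\le1$, then
\[
\SCd_G(\eps)\ge10^{-5}\,m/\eps^2\qquad\text{for all }\eps\le\frac{\theta}{4000Jm}.
\]
\end{proposition}

\begin{proof}
Suppose $\MC_{P_s}(f;G)\le\eps$. Then $\MC_{P_0}(f;G)\le\eps+\gamma=17\eps$. For each value $v$, let $S_v=\{i:f(x_i)=v\}$ and $\nu_v=3m(v-\frac13)$, so that $\mu_0(x_i)-v=(i-\nu_v)/(3m)$. Averaging \eqref{eq:diff} over the classes of a coloring $\chi_j$ gives
\[
\sum_v\cost_{\chi_j}(S_v,\nu_v)\le3m^2\cdot4\cdot17\eps=204\,m^2\eps .
\]
Sum over $j$ and apply rigidity. The level sets with at least two points together contain at most $204Jm^2\eps/\theta\le m/16$ points.

Call the remaining points isolated. The group $\one$ gives $\sum_{i\text{ isolated}}|f(x_i)-\mu_s(x_i)|\le m\eps$. Estimate $s_i$ by the sign of $f(x_i)-\mu_0(x_i)$. A wrong estimate implies $|f(x_i)-\mu_s(x_i)|\ge\gamma$, so it occurs at no more than $m/16$ isolated points. Lemma~\ref{lem:assouad} now applies.
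\end{proof}

\begin{corollary}\label{cor:tau}
Fix $\tau>0$. Suppose that, along an increasing sequence of integers $A$ with bounded consecutive ratios, $G$ realizes $\Omega(1/A)$-rigid systems of $O(1)$ colorings on $m=\Theta(A^\tau)$ points. Then $\SCd_G(\eps)=\Omega(\eps^{-3+1/(\tau+1)})$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:rigid} applies for some $A=\Theta(\eps^{-1/(\tau+1)})$ in the sequence.
\end{proof}

\subsection{Rigid systems}

If $S$ is a nonempty set of integers whose pairwise distances are at least $D$, then
\begin{equation}\label{eq:spread}
\sum_{i\in S}|i-\nu|\ge\max S-\min S\ge D(|S|-1).
\end{equation}
The first system below is the only one needed for the dichotomy.

\begin{lemma}[Residue classes]\label{lem:residue}
Let $b\ge2$, $r\ge1$ and $m=b^r$. The colorings $i\bmod b^j$, for $1\le j\le r$, are $\frac1{b(r+1)}$-rigid.
\end{lemma}

\begin{proof}
View the classes modulo $b^j$ as the nodes at depth $j$ of a $b$-ary tree. Fix $\nu$ and $S$ with $|S|\ge2$. Call a node \emph{crowded} if it contains at least two points of $S$. The root is crowded and no leaf is. For a crowded node $u$, let $k_u$ count its children that contain exactly one point of $S$. Each point of $S$ is counted at its lowest crowded ancestor, so $\sum_uk_u=|S|$. Put $R=\sum_u(k_u-1)_+$.

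If $u$ has depth $j$, its $k_u$ points are congruent modulo $b^j$, and each is the only point of $S$ in its class modulo $b^{j+1}$. By \eqref{eq:spread}, these classes contribute at least $b^j(k_u-1)_+/b^{j+1}$ to the total cost. Different nodes use different classes, so the total cost is at least $R/b$.

A crowded node with no crowded child has $k_u\ge2$, so there are at most $R$ such nodes. Every crowded node lies on the path from the root to one of them. Hence there are at most $rR$ crowded nodes, and $|S|\le R+rR$.
\end{proof}

The next two systems serve for families with overlapping attributes.

\begin{lemma}[Residue classes and narrow classes]\label{lem:narrow}
Let $\ell\ge1$ and $A\ge2$. Let $\chi$ be a coloring of $I_m$ with at most $A^{\ell+1}$ colors, all of whose classes have diameter less than $A^\ell/2$. Then $\chi$ and the colorings $i\bmod A^j$, for $1\le j\le\ell$, are $c/A$-rigid, where $c=2^{-\ell-3}$.
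\end{lemma}

\begin{proof}
Suppose $|S|\ge2$ and the total cost at $\nu$ is less than $c|S|/A$. Let $\phi_j$ be the fraction of points of $S$ with $|i-\nu|\ge A^j/2$. A class of $\chi$ that contains such a point for $j=\ell$ lies on one side of $\nu$, so its terms do not cancel. Thus $\cost_\chi(S,\nu)\ge\phi_\ell|S|/(2A)$, and $\phi_\ell<2c$.

For $1\le j\le\ell$, the points with $|i-\nu|<A^j/2$ have distinct residues modulo $A^j$. Each other point of $S$ shares a residue with at most one of them. So the set $S_j$ of points that are alone in their residue class has size at least $(1-2\phi_j)|S|$. The cost bound gives
\begin{equation}\label{eq:alone}
\sum_{i\in S_j}|i-\nu|<cA^{j-1}|S|.
\end{equation}
Hence fewer than $2c|S|$ points of $S_j$ have $|i-\nu|\ge A^{j-1}/2$, and $\phi_{j-1}\le2\phi_j+2c$. Iterating, $\phi_1<2^{\ell+1}c=1/4$. Then $|S_1|>|S|/2\ge1$, and \eqref{eq:spread} gives $\sum_{i\in S_1}|i-\nu|\ge|S_1|/2>|S|/4$. This contradicts \eqref{eq:alone}.
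\end{proof}

\begin{lemma}[Shrinking windows]\label{lem:window}
Let $k\ge0$ and $\tau_k=4(4/3)^k-3$. If $A\ge2$ is a perfect $3^k$-th power and $m=A^{\tau_k}$, then $I_m$ has a $\frac1{16A}$-rigid system of $2k+1$ colorings.
\end{lemma}

\begin{proof}
Set $W_0=A$. For $1\le j\le k$, set $q_j=W_{j-1}^{1/3}$ and $W_j=Aq_j^4$. These are integers, and $W_j=A^{\tau_j}$. For $D$ dividing $W$, let
\[
\chi_{W,D}(i)=\lfloor i/D\rfloor\bmod(4W/D).
\]
Use the pair $(W,D)=(A,1)$, and the pairs $(W_j,q_j^2)$ and $(W_j,q_j^3)$ for $1\le j\le k$.

Suppose $|S|\ge2$ and the total cost at $\nu$ is less than $|S|/(16A)$. If $S$ has diameter less than $2W$, then distinct blocks $\{i:\lfloor i/D\rfloor=a\}$ that meet $S$ have distinct colors under $\chi_{W,D}$. A block containing a point at distance at least $D$ from $\nu$ lies on one side of $\nu$. Therefore
\begin{equation}\label{eq:far}
\#\{i\in S:|i-\nu|\ge D\}\le\frac{4W}{D^2}\cost_{\chi_{W,D}}(S,\nu)<\frac{W|S|}{4AD^2}.
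\end{equation}
We show by downward induction that $S$ has diameter less than $2W_j$. This holds for $j=k$. Given it for some $j\ge1$, apply \eqref{eq:far} with $D=q_j^2$. More than three quarters of $S$ lies at distance less than $q_j^2$ from $\nu$, so $|S|<3q_j^2$. Now apply \eqref{eq:far} with $D=q_j^3=W_{j-1}$. Its right side is $|S|/(4q_j^2)<1$, so its left side is zero. This proves the claim for $j-1$.

Thus $S$ has diameter less than $2A$, and $\chi_{A,1}$ is injective on $S$. By \eqref{eq:spread}, its cost is at least $(|S|-1)/(4A)\ge|S|/(8A)$, a contradiction.
\end{proof}

\subsection{Families of large rank realize the residue classes}

\begin{lemma}\label{lem:ramsey}
If $\rank(G)\ge r\ge1$, then $G$ realizes the system of Lemma~\ref{lem:residue} for every $b\ge2$.
\end{lemma}

\begin{proof}
Fix a large $B$. Unfolding $\rank_B(\X)\ge r$ gives distinct contexts $x_w$ for words $w\in[B]^r$, and functions $g_u\in G^\pm$ for words $u\in[B]^j$ with $1\le j\le r$. Whenever $u$ and $w$ share their first $j-1$ letters,
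\begin{equation}\label{eq:list}
g_u(x_w)=1\ \text{ if }w_j=u_j,\qquad g_u(x_w)=0\ \text{ if }w_j>u_j .
\end{equation}

Label each $2r$-element subset of $[B]$ by the table of values $g_u(x_w)$ for words over that subset, with its letters renamed $1,\dots,2r$ in increasing order. The number of possible labels depends only on $r$. By Ramsey's theorem, for large $B$ there is a large set whose $2r$-element subsets all have the same label. Remove its $2r$ largest elements and call the rest $L$. The letters of any pair of words over $L$ can be padded to a $2r$-element set using removed elements. So, for words over $L$, the value $g_u(x_w)$ depends only on $j$ and the order type of the tuple $(u,w)$.

Take a complete $(b+1)$-ary tree of depth $r$, with children numbered $0,\dots,b$. Assign increasing letters of $L$ to its non-root nodes in breadth-first order. Identify each node with the word read along its path. Keep the $b^r$ leaves whose paths never use child $0$.

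Let $u$ be a node at depth $j\ge1$ that is not a child $0$, and let $p$ be its parent. The children of $p$ receive consecutive letters, none of which occurs in a leaf $w$ outside the subtree of $p$. For such $w$ and any sibling $u'$ of $u$, the tuples $(u,w)$ and $(u',w)$ have the same order type. Hence $g_u-g_{u'}$ vanishes on the leaves outside that subtree.

Inside the subtree, \eqref{eq:list} determines $g_u(x_w)$ unless $w_j<u_j$. All pairs in that case have the same order type, so they give a common value $\beta_j$. If $\beta_j=1$, let $u'$ be the sibling just before $u$. If $\beta_j=0$, let $u'$ be child $0$ of $p$. In both cases, on the kept leaves, $g_u-g_{u'}$ is the indicator of the subtree of $u$.

Finally, index each kept leaf by the integer whose base-$b$ digits, least significant first, describe its path. The subtrees at depth $j$ become the classes modulo $b^j$.
\end{proof}

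For $\Thr$ the realization is explicit: place $x_i$ at the digit reversal of $i$, so that every residue class is an interval.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(a) The case $r=0$ is mean estimation. Otherwise combine Lemmas~\ref{lem:residue} and~\ref{lem:ramsey} with Corollary~\ref{cor:tau}, using $A=b$ and $\tau=r$.

(b) The rank is infinite by Lemma~\ref{lem:rank}. Use Lemmas~\ref{lem:residue} and~\ref{lem:ramsey} with $b=2$ and the largest $r$ satisfying $8000\,r(r+1)2^r\le1/\eps$. Then $m=2^r=\Theta(\eps^{-1}/\log^2(1/\eps))$, and Proposition~\ref{prop:rigid} applies.

(c) For even $A$, let $m=A^3/2$. The distinct contexts $x_i=(i\bmod A,\lfloor2i/A\rfloor)$ realize in $\Cat_2$ a system of the form in Lemma~\ref{lem:narrow}, with $\ell=1$. Apply Corollary~\ref{cor:tau} with $\tau=3$.

For general $r$, let $k=\lfloor r/2\rfloor-1$. Use $2k+1$ attributes for the colorings of Lemma~\ref{lem:window}, and one more to record $i$. Corollary~\ref{cor:tau} applies with $\tau=\tau_k$, and $\tau_k+1\ge(4/3)^{k+1}$.

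(d) On $I_{2^k}$, take the $k$ colorings given by the binary digits. They are realized by $k$ groups together with $\one$. Given $S$ with $|S|\ge2$, the most significant digit that varies on $S$ divides it into sets $S_0,S_1$ with $\max S_0<\min S_1$. Their averages satisfy
\[
\bar S_1-\bar S_0\ge1+\frac{|S_0|-1}2+\frac{|S_1|-1}2=\frac{|S|}2 .
\]
The cost of this digit is at least $\frac12(|\bar S_0-\nu|+|\bar S_1-\nu|)\ge|S|/4$. So the system is $\frac14$-rigid. Apply Proposition~\ref{prop:rigid} with the largest $k\le M-1$ satisfying $16000\,k2^k\le1/\eps$.

(e) Let $m=\lfloor(3840\eps)^{-1/2}\rfloor$. Since $\rank(G)\ge1$, Lemma~\ref{lem:ramsey} gives $m$ contexts on which each singleton is a difference of two members of $G^\pm$. Suppose $\MC_{P_s}(Q;G)\le\eps$. Summing \eqref{eq:diff} over singletons gives $\E|V-\mu_s(X)|\le4m\eps$, and so $\E|V-\mu_0(X)|\le20m\eps$.

Write $X=x_\iota$, and let $\widehat\iota$ be the index $i$ for which $\mu_0(x_i)$ is nearest to $V$, breaking ties by a fixed rule. By Markov's inequality, $\Pbb(\widehat\iota\ne\iota)\le120m^2\eps\le1/32$. The numbers $z_i=\E[\ind{\widehat\iota=i}(V-\mu_0(X))]$ can be computed from $Q$ without knowing $s$. The group $\one$ gives $\sum_i|z_i-\gamma\E[\ind{\widehat\iota=i}s_\iota]|\le\eps$. Therefore
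\[
\sum_i|z_i-\gamma s_i/m|\le\eps+2\gamma\,\Pbb(\widehat\iota\ne\iota)\le\gamma/8 .
\]
The sign of $z_i$ thus differs from $s_i$ for at most $m/8$ indices, and Lemma~\ref{lem:assouad} applies.
\end{proof}

\section{Upper Bounds}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $G$ have VC dimension at most $d$, where $1\le d<\infty$.
\begin{enumerate}
\item[(a)] $\SCd_G(\eps)=O(d\eps^{-3}\log^2(d/\eps))$, with a universal constant.
\item[(b)] If $\rank(G)=r<\infty$, then $\SCd_G(\eps)=\widetilde O(\eps^{-3+2^{-r}})$.
\item[(c)] $\SCd_{\Hier_r}(\eps)=\widetilde O(\eps^{-3+1/(r+1)})$.
\item[(d)] $\SCr_{\Thr}(\eps)=O(\eps^{-5/2})$.
\end{enumerate}
\end{theorem}

Part (a) is known up to logarithmic factors \cite{NR26,Oko26}, and is a special case of our argument. Together with Theorem~\ref{thm:lower} and Lemma~\ref{lem:rank}, the theorem gives the following results.

\begin{corollary}[Dichotomy]\label{cor:main}
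Let $G$ have finite VC dimension. If its Littlestone dimension is infinite, then $\SCd_G(\eps)=\widetilde\Theta(\eps^{-3})$. Otherwise $r=\rank(G)$ is finite, and $\SCd_G(\eps)$ is both $\Omega(\eps^{-3+1/(r+1)})$ and $\widetilde O(\eps^{-3+2^{-r}})$.
\end{corollary}

\begin{corollary}[Price of determinism]\label{cor:price}
$\SCd_{\Thr}(\eps)=\widetilde\Theta(\eps^{-3})$ and $\SCr_{\Thr}(\eps)=\Theta(\eps^{-5/2})$. Every family of finite VC dimension satisfies $\SCd_G(\eps)/\SCr_G(\eps)=\widetilde O(\eps^{-1/2})$.
\end{corollary}

\begin{corollary}[Small families]\label{cor:small}
For $2\le M\le\eps^{-O(1)}$, the maximum of $\SCd_G(\eps)$ over families with $|G|\le M$ is $\widetilde\Theta(\eps^{-2}\min\{2^M,1/\eps\})$.
\end{corollary}

The last two corollaries also use the bound $\SCd_G(\eps)=O(2^{|G|}/\eps^2)$, which is \eqref{eq:means} applied to the atoms of $G$.

\subsection{Learning on a finite domain}

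In this subsection $\X$ is finite and $Y\in\{0,1\}$. For a finite set $\Lambda\subseteq[0,1]$ and a finite set $\T$ of tests $a:\X\times\Lambda\to[-1,1]$, define
\[
\OI_P(Q;\T)=\max_{a\in\T}\bigl|\E[a(X,V)(V-Y)]\bigr|.
\]
Write $\Lambda_N=\{0,1/N,\dots,1\}$. The next lemma is a standard combination of Blackwell's approachability argument \cite{Bla56} with online-to-batch conversion; compare \cite{GJNPR22,NR26}.

\begin{lemma}[Learning inside a convex set of distributions]\label{lem:approach}
Fix nonempty sets $\Lambda(x)\subseteq\Lambda$, and let $\mathcal Q$ be the set of predictors with each $Q_x$ supported on $\Lambda(x)$. Let $\D$ be a known compact convex set of distributions. Suppose every $P'\in\D$ has some $Q\in\mathcal Q$ with $\OI_{P'}(Q;\T)\le\eta$. Then from $n$ samples of any $P\in\D$ one can find $Q\in\mathcal Q$ with
\[
\E\,\OI_P(Q;\T)\le\eta+O\Bigl(\sqrt{\log(2|\T|)/n}\Bigr).
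\]
\end{lemma}

\begin{proof}
Add the negation of each test. For $z=(x,y)$, let $L_a(Q,z)=\E_{V\sim Q_x}[a(x,V)(V-y)]$, and let $L_a(Q,P)$ be its mean under $P$. This is bilinear in $(Q,P)$. Run exponential weights over the tests, with distribution $\lambda_t$ in round $t$. By the minimax theorem, we can choose $Q_t\in\mathcal Q$ with $\E_{a\sim\lambda_t}L_a(Q_t,P')\le\eta$ for all $P'\in\D$. Then draw a fresh sample $z_t$ and reward test $a$ with $L_a(Q_t,z_t)$.

The regret bound for exponential weights gives $\E\max_a\sum_tL_a(Q_t,z_t)\le n\eta+O(\sqrt{n\log(2|\T|)})$. For each $a$, the terms $L_a(Q_t,P)-L_a(Q_t,z_t)$ are bounded martingale differences. By Azuma's inequality, the expected maximum over $a$ of their sums is $O(\sqrt{n\log(2|\T|)})$. Output the mixture $Q=\frac1n\sum_tQ_t$.
\end{proof}

\begin{lemma}[Derandomization, after \cite{NR26}]\label{lem:detoi}
Let $n\ge2$ and $\Lambda=\Lambda_n$. From $2n$ samples of any $P$ one can find a deterministic $h:\X\to\Lambda$ with
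\[
\E\,\OI_P(h;\T)=O\Bigl(\sqrt{\log(2|\T|)\log n/n}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $p_x$ be the mass of $x$, and let $n_x$ be its count in the first $n$ samples. Take the interval of radius $\sqrt{\ln n/n_x}$ around its empirical mean, intersect it with $[0,1]$, and round its endpoints outward to $\Lambda$. If $n_x=0$, take $[0,1]$. By Hoeffding's inequality, with probability at least $1-2/n$ every interval contains its $\mu(x)$. The failure event contributes at most $2/n$ to the expected error. The lengths $w_x$ of the intervals satisfy $w_x^2=O(\log n/(n_x+1))$, so $\E\sum_xp_x^2w_x^2=O(\log n/n)$.

Let $\Lambda(x)$ consist of the grid points in the interval at $x$. Let $\D$ consist of the distributions whose conditional means lie in the intervals; it is defined by linear inequalities. Rounding the conditional means shows that Lemma~\ref{lem:approach} applies with $\eta=1/n$. Use the other $n$ samples to obtain $Q$, and draw $h(x)\sim Q_x$ independently for each $x$.

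The value of a test at $h$ is $\sum_xp_xa(x,h(x))(h(x)-\mu(x))$. Given the samples, its terms are independent and bounded in absolute value by $p_xw_x$, and its mean is the value of the test at $Q$. By Hoeffding's inequality, the expected maximum deviation over tests is $O\bigl((\log(2|\T|)\sum_xp_x^2w_x^2)^{1/2}\bigr)$. Take expectations over the samples.
\end{proof}

\subsection{From decision trees with small cuts to predictors}

\begin{definition}[Scheme]
A \emph{scheme} is a decision tree over $G$ with a positive integer weight $k_C$ on each leaf $C$. Its \emph{size} is $\sum_Ck_C$. Its \emph{defect} under a distribution $P$ on $\X$ is
\[
\sup_{g\in G}\sum_C\frac{\cut_g(C)}{k_C},\qquad\text{where }\cut_g(C)=\min\{P(C\cap g),P(C\setminus g)\}.
\]
We say $G$ has \emph{schemes of order $\tau$} if there is a constant $c$ such that, for every integer $A\ge1$, every finitely supported distribution has a scheme of size at most $cA^\tau$ and defect at most $cA^{-\tau-1}$.
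\end{definition}

\begin{proposition}\label{prop:scheme}
Let $G$ have VC dimension at most $d$, where $d\ge1$. Suppose every finitely supported distribution has a scheme of size at most $K$ and defect at most $\delta$. Then from $4n$ samples one can find a deterministic predictor $f$ with at most $K$ values and
\[
\E\,\MC_P(f;G)\le\delta+O\bigl(\sqrt{Kd/n}\,\log n\bigr).
\]
Consequently, if $G$ has schemes of order $\tau$, then $\SCd_G(\eps)=\widetilde O(\eps^{-3+1/(\tau+1)})$.
\end{proposition}

\begin{proof}
\emph{Choosing the scheme.} Let $\widehat P$ be the empirical distribution of the first $n$ contexts, and take a scheme for $\widehat P$. Let $G_0\subseteq G$ contain $\one$ and one group for each membership pattern on these contexts. Sauer's lemma gives $\log|G_0|=O(d\log n)$.

Let $\xi$ be the supremum of $|\E_P\varphi-\E_{\widehat P}\varphi|$ over functions $\varphi$ computed by decision trees over $G$ with at most $4K$ leaves, labeled in $\{0,\pm1\}$. These functions have $\exp(O(Kd\log n))$ patterns on $n$ points, so the VC inequality gives $\E\xi=O(\sqrt{Kd\log n/n})$. Every $g\in G$ is within $L_1(P)$ distance $\xi$ of a member of $G_0$. Splitting each leaf of the scheme by $g$ and choosing signs shows that
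\[
\sum_C\Bigl(|(P-\widehat P)(C\cap g)|+|(P-\widehat P)(C\setminus g)|\Bigr)\le\xi .
\]
Hence the defect under $P$ is at most $\delta+\xi$.

\emph{Learning a fine predictor.} Replace each context by its leaf and its memberships in $G_0$. This makes the domain finite. For each leaf $C$, divide $[0,1]$ into $k_C$ intervals of equal length. Let $\lambda(x,v)$ record the leaf containing $x$ and the interval of that leaf containing $v$. It takes at most $K$ values. Apply Lemma~\ref{lem:detoi} to the tests $g(x)\sigma(\lambda(x,v))$, where $g\in G_0$ and $\sigma$ is any assignment of signs. Call the result $h$, and call the level sets of $x\mapsto\lambda(x,h(x))$ \emph{blocks}. Then
\[
\omega:=\max_{g\in G_0}\sum_{\text{blocks }B}\bigl|\E[g\one_B(h-Y)]\bigr|
\qquad\text{satisfies}\qquad
\E\omega=O\Bigl(\sqrt{(K+d\log n)\log n/n}\Bigr).
\]

\emph{Coarsening.} On each block $B$, let $f$ equal the empirical mean $\widehat y_B$ from the last $n$ samples. For blocks of positive mass, write $\bar h_B=\E[h(X)\mid X\in B]$ and decompose
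\[
\widehat y_B-Y=(\widehat y_B-\bar y_B)+(\bar y_B-\bar h_B)+(\bar h_B-h)+(h-Y).
\]
Fix $g\in G_0$. Multiply each term by $g\one_B$, take its population mean, and sum the absolute values over $B$. The first term contributes at most $\zeta=\sum_BP(B)|\widehat y_B-\bar y_B|$, and $\E\zeta\le\sqrt{K/n}$ by \eqref{eq:means}. The second contributes at most $\omega$, because $\one\in G_0$. The fourth contributes at most $\omega$.

The third term has mean zero on $B$, so replacing $g$ by $\one-g$ does not change its absolute contribution. On a block inside the leaf $C$ it is bounded by $1/k_C$ in absolute value. The blocks inside $C$ therefore contribute at most $\cut_g(C)/k_C$ in total.

Merging blocks with equal values of $f$ cannot increase the error. Passing from $G_0$ to $G$, we obtain $\MC_P(f;G)\le\delta+2\xi+2\omega+\zeta$, which proves the first claim. For the second, take $A=\lceil(6c/\eps)^{1/(\tau+1)}\rceil$. Then $\delta\le\eps/6$ and $K=O(\eps^{-\tau/(\tau+1)})$. With $n=\widetilde O(Kd/\eps^2)$, the expected error is at most $\eps/3$, and Markov's inequality finishes the proof.
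\end{proof}

\subsection{Constructing schemes}

\begin{lemma}[Finite rank]\label{lem:rankscheme}
A family of rank $r<\infty$ has schemes of order $2^r-1$.
\end{lemma}

\begin{proof}
Choose $b$ with $\rank_b(\X)=r$; within this proof, rank means $\rank_b$. Put $N_j=A^{2^j-1}$, so that $N_0=1$ and $N_{j+1}=AN_j^2$. Start from the single leaf $\X$ and perform stages $j=0,\dots,r$. In stage $j$, as long as some leaf $C$ of rank $r-j$ and some group $g$ satisfy $\cut_g(C)\ge1/N_{j+1}$, split $C$ by $g$.

Throughout stage $j$, every leaf has mass at least $1/N_{j+1}$. So the stage terminates with at most $N_{j+1}$ leaves. In particular, stage $j$ starts with at most $N_j$ leaves. By Lemma~\ref{lem:rank}(1), it ends with at most $2^bN_j$ leaves of rank $r-j$. Every cut of such a leaf is less than $1/N_{j+1}$. Later stages neither split these leaves nor create others of that rank.

Give each final leaf of rank $r-j$ the weight $N_r/N_j$. The size is at most $(r+1)2^bN_r$, and the defect is at most
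\[
\sum_{j=0}^r2^bN_j\cdot\frac1{N_{j+1}}\cdot\frac{N_j}{N_r}=\frac{(r+1)2^b}{AN_r}.\qedhere
\]
\end{proof}

For a family $G$ on $\X$, its \emph{lift} $G^\uparrow$ is the family on $\N\times\X$ consisting of $\one$ and the sets $\{a\}\times g$, for $a\in\N$ and $g\in G$. The family $\Hier_r$ is obtained by lifting the family $\{\one\}$ on one point $r$ times.

\begin{lemma}[Lifting]\label{lem:lift}
If $G$ has schemes of order $\tau$, then $G^\uparrow$ has schemes of order $\tau+1$.
\end{lemma}

\begin{proof}
Let $p_a$ be the mass of the copy $\{a\}\times\X$. Call the copy heavy if $p_a\ge1/A$. Split off the heavy copies one at a time, and give the remaining leaf weight $\lceil A^{\tau+1}\rceil$. Inside each heavy copy, use a scheme with parameter $A$ for the conditional distribution, and multiply its weights by $\lceil Ap_a\rceil\le2Ap_a$. The total size is at most $(2c+2)A^{\tau+1}$.

A group other than $\one$ lies in one copy. If that copy is heavy, the group cuts only leaves in that copy, and contributes at most $p_a\cdot cA^{-\tau-1}/(Ap_a)=cA^{-\tau-2}$. Otherwise it cuts only the remaining leaf, by less than $1/A$, and contributes at most $A^{-\tau-2}$.
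\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)--(c)]
Apply Proposition~\ref{prop:scheme}. For (a), use a single leaf of weight $\lceil6/\eps\rceil$. For (b), use Lemma~\ref{lem:rankscheme}. For (c), note that $\{\one\}$ has schemes of order $0$, and apply Lemma~\ref{lem:lift} $r$ times.
\end{proof}

\subsection{A faster rate for randomized predictors on thresholds}

\begin{lemma}[Calibrated rounding]\label{lem:round}
Let $Z\in[0,1]$ be finitely supported with mean $z$. There is a randomized function $V$ of $Z$, with values in $\Lambda_N\cup\{z\}$, such that $\E[Z\mid V]=V$ and $\E|Z-V|\le4/N$.
\end{lemma}

\begin{proof}
First suppose that $|Z-z|\ge2/N$ always. Let $R$ be $Z$ rounded to $\Lambda_N$ in the direction of $z$. For each grid value $v>z$, put
\[
\alpha_v=\frac{\E[(Z-v)\ind{R=v}]}{\E[(v-Z)\ind{Z<z}]} .
\]
Each denominator is at least $\E(z-Z)_+=\E(Z-z)_+\ge2\Pbb(Z>z)/N>0$. The numerators are nonnegative and sum to at most $\Pbb(Z>z)/N$. Hence $\alpha^+:=\sum_{v>z}\alpha_v\le1/2$. Define $\alpha_v$ for $v<z$, and their sum $\alpha^-$, symmetrically. Let $t^\pm=(1-\alpha^\mp)/(1-\alpha^+\alpha^-)$, so that $t^\pm+t^\mp\alpha^\mp=1$.

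When $Z>z$, output $R$ with probability $t^+$, and output each $v<z$ with probability $t^-\alpha_v$. Proceed symmetrically when $Z<z$. By the choice of $\alpha_v$, the two contributions to $\E[(Z-v)\ind{V=v}]$ cancel. Within each contribution $Z-v$ has a fixed sign, so $\E|Z-V|\le2\E|Z-R|\le2/N$.

In general, let $F$ be the event $|Z-z|<2/N$. By symmetry assume $\delta:=\E[(z-Z)\one_F]\ge0$. Since $\E Z=z$, we have $\E[(Z-z)\ind{Z\ge z+2/N}]\ge\delta$. Output $z$ on $F$, and also with a fixed probability on $\{Z\ge z+2/N\}$, chosen so that $\E[(Z-z)\ind{V=z}]=0$. This contributes at most $4\Pbb(F)/N$ to $\E|Z-V|$. On the remaining event, if it has positive probability, $Z$ has conditional mean $z$ and the first case applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(d)]
Let $N=\lceil\eps^{-1/2}\rceil$ and let $n$ be a large constant multiple of $N/\eps^2$. Use three independent samples of size $n$.

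The empirical quantiles of the first sample at levels $1/N,2/N,\dots,1$ divide the line into at most $2N+1$ cells: the quantiles themselves, and open intervals of empirical mass at most $1/N$. Let $G_0$ contain one threshold for each pattern on this sample. From the second sample compute the cell means $\widehat y_C$. By the VC inequality and \eqref{eq:means}, with probability at least $9/10$ the family $G_0$ is an $\eps$-cover of $\Thr$ in $L_1(P)$, and
\begin{equation}\label{eq:hints}
P(C)\le2/N\ \text{ for each interval cell }C,\qquad\sum_C\bigl|\E_P[\one_C(\widehat y_C-Y)]\bigr|\le\eps .
\end{equation}
Make the domain finite by recording only the cell and the memberships in $G_0$. Let $\D$ be the compact convex set of distributions satisfying \eqref{eq:hints}. Let $\Lambda$ consist of $\Lambda_N$ and the values $\widehat y_C$, so that $|\Lambda|\le3N+2$.

We claim that every $P'\in\D$ has a $\Lambda$-valued predictor with $\MC_{P'}(Q;G_0)\le9\eps$. In each cell of positive mass, apply Lemma~\ref{lem:round} to $Z=\E_{P'}[Y\mid X]$. The resulting predictor has zero bias on every cell at every value. A threshold is a union of cells and part of at most one interval cell, so its error is at most $(2/N)(4/N)\le8\eps$. Now, in each cell $C$, replace the output equal to the cell mean by $\widehat y_C$. By \eqref{eq:hints}, this adds at most $\eps$, which proves the claim.

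Apply Lemma~\ref{lem:approach} to the third sample, with the tests $g(x)\sigma(v)$ for $g\in G_0$ and $\sigma\in\{\pm1\}^\Lambda$. Here $\log|\T|=O(N)$, so the expected error on $G_0$ is $O(\eps)$ when \eqref{eq:hints} holds. Markov's inequality and a constant rescaling of $\eps$ complete the proof.
\end{proof}

\section{The Possible Exponents}

\begin{theorem}\label{thm:spectrum}
A real number $\rho$ is the exponent of some family of finite VC dimension if and only if $\rho\in\{2,5/2\}\cup[8/3,3]$.
\end{theorem}

The intermediate exponents come from two categorical attributes for which only a sparse set of combinations occurs. Fix $\beta\in(0,1)$. For even $A\ge2$, put $q=\lceil A^{1-\beta}\rceil$ and $m_A=(A/2)\lfloor A^2/q\rfloor=\Theta(A^{2+\beta})$. Given labels $\xi_i\in[q]$ for $i\in I_{m_A}$, form a bipartite graph $H_A$ in which edge $i$ joins
\[
\text{row }\ i\bmod A\qquad\text{to column }\ (\lfloor2i/A\rfloor,\xi_i).
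\]
This is a simple graph with $A$ rows and at most $A^2$ columns.

\begin{lemma}[Sparse graphs]\label{lem:sparse}
Let $c_\beta=3/(\beta(1-\beta))$. The labels can be chosen so that any $x$ rows and $y$ columns of $H_A$ span at most $c_\beta(x+yx^\beta)$ edges.
\end{lemma}

\begin{proof}
Choose the labels independently and uniformly. Any $z$ prescribed row--column pairs are all edges with probability at most $q^{-z}$. Fix $x\ge1$ rows and $y\ge1$ columns, and put $z=\lceil c_\beta(x+yx^\beta)\rceil$ and $L=\ln(eA/x)\ge1$. Since $c_\beta\ge e^2$, the probability that they span at least $z$ edges is at most
\[
\Bigl(\frac{exy}{zq}\Bigr)^z\le\Bigl(\frac e{c_\beta}\Bigl(\frac xA\Bigr)^{1-\beta}\Bigr)^z\le e^{-(1-\beta)zL}\le e^{-3xL}A^{-3y}.
\]
The last step uses $x^\beta L\ge L+\beta\ln x\ge\beta\ln A$. There are at most $e^{xL}A^{2y}$ choices of rows and columns. So the total failure probability is at most $\sum_{x,y\ge1}e^{-2x}A^{-y}<1$.
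\end{proof}

Let $H$ be the disjoint union of the graphs $H_A$. Summing over components shows that $H$ satisfies the same edge bound. Let $G_\beta$ be the family on the edges of $H$ consisting of $\one$ and the star of each vertex.

\begin{lemma}\label{lem:graphscheme}
$G_\beta$ has schemes of order $2+\beta$.
\end{lemma}

\begin{proof}
Fix a distribution on edges and an integer $A\ge1$. Call a vertex \emph{heavy} if its star has mass at least $1/A$, and \emph{light} if its star has mass less than $1/A^2$. Each side of $H$ has at most $A$ heavy vertices and at most $A^2$ vertices that are not light. By Lemma~\ref{lem:sparse}, the number of edges joining a heavy vertex to a vertex that is not light is at most
\[
c_\beta(A+A^{2+\beta})+c_\beta(A^2+A^{1+2\beta})=O(A^{2+\beta}).
\]

Split off the heavy stars one at a time, and give the final leaf weight $\lceil A^{2+\beta}\rceil$. Inside the part belonging to a heavy vertex $u$, split off the star of each neighbor of $u$ that is not light. Each resulting leaf has at most one edge and gets weight $1$. What remains at $u$ gets weight $\lceil A^{1+\beta}\rceil$. The total size is $O(A^{2+\beta})$.

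Single edges cannot be cut. The final leaf is cut only by stars of mass less than $1/A$. The remainder at $u$ consists of edges from $u$ to light vertices, so only light stars cut it. A light star has total cut less than $1/A^2$ over all remainders. Hence the defect is at most $2A^{-3-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
By Corollary~\ref{cor:main}, rank $0$ gives exponent $2$, rank $1$ gives $5/2$, and any exponent of a family of larger rank lies in $[8/3,3]$. Conversely, $\Thr$ has exponent $3$, and $\Hier_\tau$ has exponent $3-1/(\tau+1)$ for every integer $\tau\ge0$. It remains to attain this exponent for non-integer $\tau>2$.

Write $\tau=\ell+1+\beta$ with an integer $\ell\ge1$ and $\beta\in(0,1)$. Let $G$ be obtained by lifting $G_\beta$ exactly $\ell-1$ times. Each context lies in at most $\ell+2$ groups, so $G$ has finite VC dimension. Lemmas~\ref{lem:lift} and~\ref{lem:graphscheme} give schemes of order $\tau$. By Proposition~\ref{prop:scheme}, $\SCd_G(\eps)=\widetilde O(\eps^{-3+1/(\tau+1)})$.

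For the lower bound, take even $A$ and $m=A^{\ell-1}m_A=\Theta(A^\tau)$. Let $x_i$ consist of the $\ell-1$ lowest base-$A$ digits of $i$, least significant first, followed by edge number $\lfloor i/A^{\ell-1}\rfloor$ of $H_A$. For $j<\ell$, the classes modulo $A^j$ are given by prefix groups. The classes modulo $A^\ell$ are given by lifted rows. The lifted columns give a coloring with at most $A^{\ell+1}$ classes, each of diameter less than $A^\ell/2$. Lemma~\ref{lem:narrow} and Corollary~\ref{cor:tau} yield $\SCd_G(\eps)=\Omega(\eps^{-3+1/(\tau+1)})$.
\end{proof}

\section{Discussion and Open Problems}

All of our deterministic bounds have the form $K/\eps^2$, where $K$ counts prediction values. The lower bounds exhibit distributions on which every multicalibrated function needs about $K$ values, even if the distribution is known. The upper bounds learn a function with about $K$ values. So the Littlestone dimension also decides whether polynomially fewer than $1/\eps$ values always suffice.

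The obstacle to derandomization is the one suspected in \cite{CLNR26}: contexts of non-negligible mass cannot be divided between predictions. In the worst case over families, a learner already has enough samples to estimate such contexts individually \cite{NR26}. For thresholds, a randomized learner can succeed with far fewer.

Several questions remain. We have not determined the exact rate for $r\ge3$ categorical attributes. The rank confines the exponent to a range, but by Theorem~\ref{thm:spectrum} no single integer parameter can determine it, and we do not have a formula for the exponent of every family. Our schemes are built using ranks, and we make no claim about running time. Finally, it would be useful to know how many random bits per prediction are needed to reach the exponent $5/2$ for thresholds.

\end{document}
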